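# When Does Noise Injection Train a Sparse Network? A Sharp Convergence Threshold for Whiteout

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noise injection (NI) in neural networks (NNs) is usually justified by averaging out the noise and reading off a penalty. Whiteout, proposed by Li and Liu, injects Gaussian noise of variance $\sigma^2|w|^{-\gamma}+\lambda$ to obtain an $l_{2-\gamma}$ penalty, which runs from the lasso at $\gamma=1$ towards $l_0$ as $\gamma\to2$. We determine when its backpropagation (BP) procedure can converge to a sparse minimizer of the averaged loss. For sigmoidal NNs of any depth and width, and regularly decreasing Robbins–Monro learning rates $\eta_t$, a nondegenerate sparse minimizer attracts BP if and only if

$$\sum_t\eta_t^{\kappa}<\infty,\qquad \kappa=\frac2\gamma-\frac4{2+\gamma}+\frac{3-\gamma}2 .$$

The exponent is $5/3$ for the lasso. It reaches $1$ at $\gamma_c\approx1.4454$, the real root of $\gamma^3+\gamma^2+2\gamma=8$. Beyond $\gamma_c$ no such schedule works, and BP does not follow the gradient flow of its own objective even as the learning rate vanishes. Local reparameterization leaves the objective unchanged but moves the threshold to the golden ratio. Clipping the updates removes the threshold. The results rest on a general theorem about stochastic approximation at a cusp.

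## I. Introduction

NI is a standard remedy for over-fitting in deep NNs. Its usual analysis shows that the expected noisy loss is close to the ordinary loss plus a penalty [2]–[4]. Since the noisy gradient is unbiased, training is then expected to minimize this penalized loss.

Whiteout [1] uses this reasoning to obtain sparsity. Li and Liu identify its penalty in generalized linear models, study the minimizers of the perturbed loss, and give a BP procedure. They do not analyze the iterates of that procedure. We ask whether it actually reaches the sparse networks that the penalty favors.

### A. Existing work on the convergence of NI

Convergence theorems are available for weight noise combined with weight decay [5] and for dropout [6]. Small-step limits of noisy gradient descent are derived in [7]. In these settings the noisy loss is smooth in the weights. Adaptive dropout is linked to sparse penalties at the level of objectives in [8]. For nonsmooth objectives, Davis et al. [9] prove convergence of stochastic subgradient methods under $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$, assuming local Lipschitz continuity and locally bounded noise variance.

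Whiteout violates the variance assumption, and for $\gamma>1$ it also violates Lipschitz continuity. Both failures occur exactly at the sparse points. Oscillation near zero has been reported for the explicit $l_{1/2}$ penalty, where it is avoided by smoothing the objective [10].

Heavy-tailed gradient noise is known to give polynomial exit times from minima, and truncation is known to change these times [11]–[13]. In that literature the power-law tail is assumed. Camuto et al. [14] model Gaussian NI by stable noise, while proving that additive NI of fixed variance has sub-exponential gradient noise. In whiteout, every step has all conditional moments. The large jumps come from the way the iterates approach zero, so their rate has to be derived from the dynamics.

### B. Our contributions

1. We give a necessary and sufficient condition on the learning rates for whiteout to converge to nondegenerate sparse minimizers (Theorem 1). It does not depend on the architecture, the data or the batch size.
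2. We find the order of the lifetime of a sparse minimizer at a constant learning rate, and show that the gradient-flow description fails for $\gamma>\gamma_c$ (Theorem 2).
3. We show that two unbiased implementations with the same objective have different thresholds (Theorem 3).
4. We show that clipping restores convergence over the whole range of $\gamma$ (Theorem 4).
5. We compute the critical exponent for general stochastic recursions whose drift and noise have power singularities (Theorem 5).

Section II sets up the problem, Section III states the results for NNs, and Section IV gives the general theory. Section V discusses their scope. The proofs are in the appendices.

## II. Whiteout Backpropagation

### A. Additive noise and the BP update

Consider a layered NN with at least one hidden layer, activation $\phi$ equal to tanh or the logistic function, and one linear output node $o$. Its parameters are $\theta=(w,b)$. Under additive whiteout, node $k$ receives

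$$u_k=b_k+\sum_j\big(w_{jk}h_j+s(w_{jk})\xi_{jk}\big),\qquad s(w)=w\sqrt{\sigma^2|w|^{-\gamma}+\lambda}. \tag{1}$$

Here $h_j$ is an input or equals $\phi(u_j)$, the $\xi_{jk}$ are independent $N(0,1)$, $\sigma>0$, $\lambda\ge0$, and $s(0)=0$. We take $1\le\gamma<2$, the range in which the penalty has a kink or a cusp.

Each step draws a uniform batch of $B$ cases from a finite training set, possibly the whole set, with fresh noise for each case. As in [1], BP differentiates through $s$:

$$\theta_{t+1}=\theta_t-\eta_t\nabla_\theta\frac1{2B}\sum_{i=1}^B(u_{o,i}-y_i)^2 . \tag{2}$$

With $R_i=u_{o,i}-y_i$ and $J_i=\partial u_{o,i}/\partial u_{k,i}$, the gradient in $w_{jk}$ is

$$\frac1B\sum_iR_iJ_i\big(h_{j,i}+s'(w_{jk})\xi_{jk,i}\big),\qquad s'(w)\asymp|w|^{-\gamma/2}\text{ near }0. \tag{3}$$

The initial weights are nonzero. They then stay nonzero almost surely (a.s.), because each updated weight is either unchanged or a nonconstant polynomial in the output-layer noise.

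We always assume $0<\eta_t\le1$ and $\eta_t/2\le\eta_{t+1}\le\eta_t$. A schedule is *admissible* if also $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$.

### B. The noise-marginalized loss and its sparse minimizers

Let $F(\theta)$ be the expectation of the loss in Eqn (2), called the nm-pelf in [1]. The BP gradient is unbiased for $\nabla F$.

**Lemma 1 (Exact form of the cusp).** $F$ is continuous, and it is smooth on each set of parameters with a fixed pattern of zero weights. For $w_{jk}\neq0$,

$$\frac{\partial F}{\partial w_{jk}}=g_{jk}(\theta)+A_k(\theta)\Big(\frac{(2-\gamma)\sigma^2}{2}\,\mathrm{sgn}(w_{jk})|w_{jk}|^{1-\gamma}+\lambda w_{jk}\Big), \tag{4}$$

where $g_{jk}$ and $A_k=\partial^2F/\partial b_k^2$ are continuous everywhere.

The proof is given in Appendix A.

**Definition 1 (Types of parameter values).** The *active* coordinates of $\theta^*$ are its biases and its nonzero weights.

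a) $\theta^*$ is *stationary* if the partial derivatives of $F$ in its active coordinates vanish. This is the scaled first-order condition used for nonconvex $l_q$ penalties [15].

b) $\theta^*$ is *connected* if every hidden node has a nonzero incoming weight and a nonzero outgoing weight.

c) A weight $w^*_{jk}=0$ is *pinned* if $A_k(\theta^*)>0$ and some output weight of $\theta^*$ is nonzero. For $\gamma=1$ we also require $|g_{jk}(\theta^*)|<\sigma^2A_k(\theta^*)/2$.

d) A stationary $\theta^*$ is a *regular sparse minimizer* if its active Hessian is positive definite, it has a zero weight, and all its zero weights are pinned.

e) $\theta^*$ is *attracting* if for every $\varepsilon>0$ it has a neighborhood with the following property. Started at any point of it with nonzero weights, at any sufficiently late time of the schedule, the iterates converge to $\theta^*$ with probability at least $1-\varepsilon$.

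By Eqn (4), the mean update pushes a pinned weight towards zero from both sides, and a regular sparse minimizer is a strict local minimizer of $F$. For $\gamma>1$ the pinning condition in d) is automatic, since the $A_k$ are diagonal entries of the active Hessian.

For example, let the labels come from a network with zero weights on some redundant inputs, and suppose its Jacobian in the active coordinates has full column rank on the training set. For $\gamma>1$ and small $\sigma,\lambda$, the implicit function theorem gives a regular sparse minimizer with the same zeros.

## III. Convergence Properties of Whiteout

### A. A sharp condition on the learning rates

Define

$$\kappa=\frac2\gamma-\frac4{2+\gamma}+\frac{3-\gamma}2=1+\frac{8-2\gamma-\gamma^2-\gamma^3}{2\gamma(2+\gamma)}. \tag{5}$$

As $\gamma$ goes from $1$ to $2$, $\kappa$ decreases from $5/3$ to $1/2$. It equals $1$ at $\gamma_c\approx1.4454$.

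**Theorem 1 (Convergence criterion).** Run Eqn (2) with an admissible schedule.

a) If $\sum\eta_t^\kappa=\infty$, then from every initial point the probability of converging to a point with a pinned weight is zero.

b) If $\sum\eta_t^\kappa<\infty$, then every regular sparse minimizer is attracting.

c) If $\sum\eta_t^\kappa<\infty$, then from every initial point the following holds a.s. If the iterates are bounded and their limit points are connected, then $F(\theta_t)$ converges and every limit point is stationary.

For the lasso noise, $\eta_t\asymp t^{-c}$ therefore requires $c>3/5$ in place of the classical $c>1/2$. For $\gamma\ge\gamma_c$, part a) applies to every admissible schedule. This covers $l_{1/2}$ and the whole approach to $l_0$.

The following heuristic explains the exponent and is not used in the proofs. A pinned weight fluctuates on the scale $\ell=\eta^{1/2}$. The gradient noise grows near zero, which depletes the density of the weight like $|w|^\gamma$, down to the scale $a=\eta^{2/(2+\gamma)}$ of a single step. A weight that lands within $\eta^{2/\gamma}$ of zero is next thrown a distance of order one. This happens with probability about $\eta^{2/\gamma}a^\gamma/\ell^{1+\gamma}=\eta^\kappa$ per step.

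### B. Lifetime of a sparse network

**Theorem 2 (Constant learning rate).** Let $U$ be a small ball around a regular sparse minimizer $\theta^*$, and let $\tau$ be the exit time from $U$. Fix an initial point sufficiently close to $\theta^*$, and let $\eta_t\equiv\eta\to0$. Then

$$\mathrm E\,\tau\asymp\eta^{-\max(\kappa,1)}.$$

If $\gamma>\gamma_c$, then for every zero weight $w^*_{jk}$ and every small $\rho>0$,

$$\limsup_{\eta\to0}\ \eta\,\mathrm E\,\#\{t<\tau:|w_{jk,t}|\le\rho\}\le C\rho^{\gamma-2/\gamma}. \tag{6}$$

Gradient flow on $F$ brings a pinned weight to zero in finite time and holds it there. The exponent in Eqn (6) is positive because $\gamma_c>\sqrt2$. On the time scale of the flow, whiteout with $\gamma>\gamma_c$ thus spends no time at zero and leaves $U$ in bounded expected time.

### C. The same objective with a different threshold

The noise entering node $k$ in Eqn (1) has variance $v_k=\sum_js(w_{jk})^2$. Local reparameterization [16] replaces it by $\sqrt{v_k}\,\xi_k$, with one Gaussian per node, and differentiates through $\sqrt{v_k}$. We call this *pooled* BP. It has the same $F$ and the same forward distribution at every $\theta$.

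**Theorem 3 (Golden-ratio threshold).** Let $1<\gamma<2$ and $\gamma\ne(1+\sqrt5)/2$. Theorem 1 holds for pooled BP with

$$\kappa=\frac1{\gamma(\gamma-1)},$$

where the points in parts a) and b) are taken to be connected.

| $\gamma$ | penalty | $\kappa$, Eqn (2) | $\kappa$, pooled |
|---|---|---|---|
| 1 | $l_1$ | 1.667 | – |
| 1.2 | $l_{0.8}$ | 1.317 | 4.167 |
| 1.4 | $l_{0.6}$ | 1.052 | 1.786 |
| 1.5 | $l_{0.5}$ | 0.940 | 1.333 |
| 1.7 | $l_{0.3}$ | 0.745 | 0.840 |

*Table I. Some admissible schedule makes regular sparse minimizers attracting exactly when $\kappa>1$.*

At $\gamma=3/2$, pooled BP is attracted to these minimizers when $\eta_t\asymp t^{-c}$ with $3/4<c\le1$, whereas Eqn (2) a.s. never converges to them. The marginalized loss alone therefore does not determine what NI learns.

### D. Stabilization by clipping

*Clipped* BP truncates each coordinate of the update in Eqn (2) to $[-\sqrt{\eta_t},\sqrt{\eta_t}]$. If a weight lands exactly on zero, we use $s'(0)=0$.

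**Theorem 4 (Convergence for all $\gamma$).** For every $1\le\gamma<2$ and every admissible schedule, every regular sparse minimizer is attracting for clipped BP. Moreover, from every initial point, a.s. on the event that the iterates are bounded, $F(\theta_t)$ converges and every limit point is stationary.

Clipping is a standard device. Here it recovers the whole sparse range proposed in [1], without smoothing the objective. Theorems 1–4 are proved in Appendix E.

## IV. Stochastic Approximation at a Cusp

Write $\mathrm E_t$ and $\Pr_t$ for conditioning on the history up to time $t$.

**Definition 2 (Cusp process).** Let $0\le\alpha\le\beta<1$ with $\beta>0$. An adapted sequence $x_t$ with a stopping time $\tau$ is a *cusp process* if, on $\{t<\tau\}$, we have $0<|x_t|\le r$ and

$$\Delta_t:=x_{t+1}-x_t=\eta_t|x_t|^{-\beta}\zeta_t,$$

where $\zeta_t$ has a conditional density $f_t$, and:

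- (C1) $|\mathrm E_t\Delta_t|\le C\eta_t|x_t|^{-\alpha}$;
- (C2) $|y|f_t(y)\le C_K\min(|y|^\mu,|y|^{-K})$ for a fixed $\mu\in(0,1)$ and every $K>0$;
- (C3) $f_t\ge c_R>0$ on $[-R,R]$ for every $R$.

It is *restoring* if also

- (C4) $\mathrm{sgn}(x_t)\mathrm E_t\Delta_t\le-c\eta_t|x_t|^{-\alpha}$.

No Markov property is assumed. This allows one weight to be analyzed while all the others move. Put

$$p=\frac1\beta,\qquad a_t=\eta_t^{1/(1+\beta)},\qquad \ell_t=\eta_t^{1/(1-\alpha+2\beta)},$$

$$\kappa=1+\frac{1-\beta}{\beta(1+\beta)}-\frac{\alpha}{1-\alpha+2\beta}. \tag{7}$$

Then $a_t\le\ell_t$ and $\eta_t^\kappa=a_t^{p-1}\eta_t\ell_t^{-\alpha}$.

**Theorem 5 (Jumps and escape at a cusp).** Suppose $3\ell_0\le r$. There are an integer $m$ and constants, depending only on the constants in Definition 2, such that the following hold.

a) For $d\ge4$ with $d>p$, and every $T$,

$$\mathrm E\sum_{m\le t<\tau\wedge T}\big(|\Delta_t|^d\wedge1\big)\le C_d\Big(\ell_0+\sum_{t<T}\eta_t^{\kappa\wedge2}\Big).$$

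b) If the process is restoring, and we are not in the case $\alpha=\beta$, $\kappa=1$, then $\mathrm E\sum_{t<\tau}\eta_t^{\kappa\vee1}\le C$.

c) If the process is restoring and $\kappa<1$, then for $3\ell_0\le\rho\le r$,

$$\mathrm E\sum_{t<\tau}\eta_t\mathbf 1\{|x_t|\le\rho\}\le C\big(\rho^{1+\alpha-p}+\eta_0^{1-\kappa}\big).$$

The proof, in Appendix C, uses discrete analogues of Tanaka's formula within the Lyapunov method for random walks [17].

**Remark 1.** The sign of $\kappa-1$ is that of $(1-\beta)(1+2\beta)-\alpha(1+\beta^2)$. This expression decreases for $\beta\ge1/4$, and equals $(1+\alpha)(1-\alpha-\alpha^2)$ at $\beta=\alpha$. An $l_q$ cusp has $\alpha=1-q$. So for $q<(3-\sqrt5)/2$, no unbiased gradient estimator of the type in Definition 2 can settle at the cusp, whatever its noise exponent.

Two lemmas connect Theorem 5 to NNs.

**Lemma 2 (Whiteout weights are cusp processes).** Let $x_t=w_{jk,t}$ follow Eqn (2), and set $\alpha=\gamma-1$ and $\beta=\gamma/2$.

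a) If $k$ is hidden, $x_t$ is a cusp process until $\theta_t$ leaves any given compact set of connected points.

b) If $w_{jk}$ is pinned at $\theta^*$, $x_t$ is a restoring cusp process until $\theta_t$ leaves a small ball around $\theta^*$.

The constants do not depend on the schedule or the initial point. For pooled BP with $\gamma>1$, both claims hold with $\beta=\gamma-1$, provided $\theta^*$ in b) is connected.

With these values, Eqn (7) gives Eqn (5) and the exponent of Theorem 3.

**Lemma 3 (Jumps are the only obstruction).** Run plain, pooled or clipped BP with an admissible schedule. A.s. on the event that $\theta_t$ is bounded and $\theta_{t+1}-\theta_t\to0$, the values $F(\theta_t)$ converge and every limit point is stationary.

The proofs are in Appendices B and D. Lemma 3 follows the ODE method of [9], [18], with an argument on zero patterns replacing Lipschitz continuity.

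## V. Discussion

Noise that produces an $l_{2-\gamma}$ penalty through Eqn (1) has an amplitude with infinite slope at zero. BP differentiates this amplitude, so weights pushed to zero are occasionally thrown back out. We have computed the rate of these events and shown that it decides convergence.

Li and Liu report that good values of $\gamma$ usually lie in about $(0.5,1.5)$. The value $\gamma_c\approx1.445$ is consistent with that report. Their experiments differ from our setting, however, so we do not claim that it explains them.

Our NN results concern additive noise, squared loss and sigmoidal activations. They do not cover multiplicative whiteout, ReLU units, momentum, or gradient descent on an explicit $l_q$ penalty. The global convergence statements assume bounded iterates, as in [9]. For unclipped BP the positive results also exclude limits with a disconnected hidden node, where the gradient noise can degenerate.

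## Appendix A. Proof of Lemma 1

Let $\mathcal L(w,b)$ be the noise-free training loss. The noise in Eqn (1) only shifts the biases. Hence $F(\theta)=G(w,b,v(w))$, where $v_k=\sum_js(w_{jk})^2$ and

$$G(w,b,v)=\mathrm E\,\mathcal L\big(w,(b_k+\sqrt{v_k}Z_k)_k\big),\qquad Z\sim N(0,I).$$

Every derivative of $\mathcal L$ grows at most polynomially in $b$, locally uniformly in $w$. Gaussian integration by parts gives $\partial_{v_k}G=\frac12\partial_{b_k}^2G$. Iterating this identity shows that $G$ is smooth up to the boundary of $\{v\ge0\}$. Since $s(w)^2=\sigma^2|w|^{2-\gamma}+\lambda w^2$, the chain rule gives Eqn (4) with $g_{jk}=\partial_{w_{jk}}G$. ∎

## Appendix B. Proof of Lemma 2

Conditions (C1) and, in case b), (C4) follow from Eqn (4). For (C2) and (C3), compactness lets us work near one point $\theta^*$. There, some output weight other than $w_{jk}$ is nonzero. Also, either $k=o$ or a path $k=k_0,k_1,\dots,k_L=o$ has nonzero weights. In case b) this holds because otherwise $F$ would not depend on $b_k$, and $A_k$ would vanish.

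**Small values of $J$.** Fix a training case and let $J^{(l)}=\partial u_{k_l}/\partial u_k$. We have $J^{(1)}=w_{k_0k_1}\phi'(u_k)$ and $1/\phi'(u)\le4e^{2|u|}$, so $\Pr(|J^{(1)}|\le y)\le Cy$. For $l\ge1$,

$$J^{(l+1)}=w_{k_lk_{l+1}}\phi'(u_{k_l})J^{(l)}+Y_l,$$

where $J^{(l)}$ and $Y_l$ do not involve the noise entering $k_l$.

Given all other noise, $u_{k_l}$ is Gaussian with bounded mean and variance of order one. So $\phi(u_{k_l})$ has a bounded density. As $\phi'$ is a quadratic polynomial in $\phi$, the value $\phi'(u_{k_l})$ falls in any interval of length $y$ with probability at most $C\sqrt y$. Inductively, $J^{(l)}\ne0$ a.s. and $\Pr(|J^{(l+1)}|\le y|J^{(l)}|)\le C\sqrt y$.

A union bound gives $\Pr(|J|\le y^L)\le C\sqrt y$ for $y\le1$. If $k=o$, then $J=1$.

**The density of $\zeta$.** By Eqn (3),

$$\zeta=-\frac1B\sum_iR_iD_i,\qquad D_i=J_i\big(|x|^\beta h_{j,i}+c(x)\xi_{jk,i}\big),\qquad c(x)=|x|^\beta s'(x)\asymp1.$$

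The variable $\xi_{jk,i}$ is independent of $h_{j,i}$. Together with the bound on $J$, this gives $\mathrm E|D|^{-2\mu}\le C$ for some $\mu\in(0,1)$. All positive moments of $|D|$ are bounded.

Separate the noise on the nonzero output edge found above, writing $R_i=R_i'+\varsigma N_i$ with $\varsigma\asymp1$. The $N_i$ are standard normal and independent of $(R',D)$, and $R'$ has bounded moments. Given $(R',D)$, the variable $B\zeta/|D|$ is $N(M,\varsigma^2)$ with $|M|\le|R'|$. Writing $\varphi$ for the standard normal density and $T=By/|D|$,

$$|y|f(y)=\mathrm E\Big[\frac{|T|}{\varsigma}\,\varphi\Big(\frac{T-M}{\varsigma}\Big)\Big]\le C_K\,\mathrm E\big[(1+|M|)^{K+1}\min(|T|^\mu,|T|^{-K})\big].$$

Cauchy–Schwarz gives (C2). With probability at least $1/2$ we have $C^{-1}\le|D|\le C$ and $|R'|\le C$, which gives (C3).

For pooled BP, replace $s'(x)\xi_{jk}$ by $s(x)s'(x)\xi_k/\sqrt{v_k}$, and take $N_i$ to be the output noise. Here $k$ is hidden, $v_k\asymp1$ and $|s(x)s'(x)|\asymp|x|^{1-\gamma}$. The same proof applies with $\beta=\gamma-1$. ∎

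## Appendix C. Proof of Theorem 5

All one-step estimates are on $\{t<\tau\}$, and we drop the index $t$ when it is clear. Put $x'=x_{t+1}$, $z_t=x_t/a_t$ and

$$z'=x'/a=z+|z|^{-\beta}\zeta.$$

Note that $|z_{t+1}|\ge|z'|$. By (C2) and (C3), $\zeta$ has bounded moments of all orders and $\mathrm E_t\zeta^2\ge c$. We use the identities

$$\eta=a^{1+\beta},\qquad \eta^2\ell^{-1-2\beta}=\eta\ell^{-\alpha}.$$

Let $\Psi_e(z)=|z|^{-\max(e,0)}$ for $|z|\le1$, and $\Psi_e(z)=|z|^{-3-2\beta}$ for $|z|>1$. Write $\Psi=\Psi_0$.

### Step 1: Landing near zero

We show that for some $m$, all $0<u\le1$ and all $y\ge a_{t+m}$,

$$\Pr\nolimits_t(|z_{t+m}|\le u,\ t+m<\tau)\le Cu\,\Psi(z_t), \tag{8}$$

$$\Pr\nolimits_t(|\Delta_{t+m}|>y,\ t+m<\tau)\le C(a_{t+m}/y)^p\,\Psi(z_t). \tag{9}$$

Set $\mu'=\beta\mu/2$. The event $|z'|\le u$ confines $\zeta$ to an interval with center $-z|z|^\beta$ and half-length $u|z|^\beta$. If $u\le|z|/2$, all its points have modulus of order $|z|^{1+\beta}$. Otherwise $|z|<2$, and the interval lies in $[-3|z|^\beta,3|z|^\beta]$. In both cases (C2) gives

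$$\Pr\nolimits_t(|z_{t+1}|\le u)\le C\min(1,u/|z|)\min(|z|^{2\mu'},|z|^{-5})\le Cu^e\,\Psi_{e-2\mu'}(z) \tag{10}$$

for $0<e\le1$.

For $|z|>1$, the event $|z'|\le|z|/2$ requires $|\zeta|\ge|z|/2$. Hence $\mathrm E_t\Psi(z_{t+1})\le C\Psi(z_t)$. Combining this with Eqn (10) at exponent $e+\mu'$, integrated over $u$, gives

$$\mathrm E_t\Psi_e(z_{t+1})\le C\,\Psi_{e-\mu'}(z_t),\qquad e\le1-\mu'.$$

Take $m=\lceil1/\mu'\rceil$. Apply Eqn (10) with $e=1$ to the last step, and the preceding inequality to the other $m-1$ steps. This proves Eqn (8).

For Eqn (9), put $u=(a_{t+m}/y)^p$. The jump requires $|\zeta_{t+m}|>(|z_{t+m}|/u)^\beta$, which has conditional probability at most $C\min(1,(u/|z_{t+m}|)^5)$. On $\{|z_{t+m}|\le1\}$, integrate this bound using Eqn (8). On the complement it is at most $Cu\Psi(z_{t+m})$, whose expectation is at most $Cu\Psi(z_t)$.

### Step 2: A gain from convexity

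Let $Q(z)=\sqrt{1+z^2}$ and

$$\Gamma=\mathrm E_t\big[Q(z')-Q(z)-Q'(z)(z'-z)\big]\ge0.$$

Suppose $|z|\ge\delta$. On the event $1/2\le|\zeta|\le1$, whose probability is at least $c$, we have $Q''\ge c_\delta(1+|z|)^{-3}$ between $z$ and $z'$. Therefore

$$\Gamma\ge c_\delta\Psi(z)\qquad\text{for }|z|\ge\delta. \tag{11}$$

### Step 3: Proof of part a)

We claim that

$$\mathrm E\sum_{t<\tau\wedge T}a_t^p\Psi(z_t)\le C\Big(\ell_0+\sum_{t<T}\eta_t^\kappa\Big). \tag{12}$$

If $\alpha=\beta$, then $a=\ell$ and $a^p=\eta^\kappa$, so this is immediate. Assume $\alpha<\beta$, so that $a/\ell$ is a positive power of $\eta$.

Choose a smooth nondecreasing $\chi$ that equals $u+u^2$ on $[0,3]$ and is constant on $[4,\infty)$. Put

$$\Phi(x)=\ell\,\chi\big(\sqrt{a^2+x^2}/\ell\big).$$

On $|x|\le2\ell$ this equals $\bar\Phi(x)=aQ(x/a)+(a^2+x^2)/\ell$. We prove

$$\mathrm E_t\Phi(x')-\Phi(x)\ge ca\Psi(z)-C\eta\ell^{-\alpha} \tag{13}$$

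in three regions.

*Region $|z|\le\delta$.* Here $\Phi(x)\le\Phi(0)+2a\delta^2$, while $\Phi(x')\ge\Phi(0)$ always. If $|\zeta|\ge2$, then $|z'|\ge1$ and $\Phi(x')\ge\Phi(0)+0.4a$. By (C3), Eqn (13) holds once $\delta$ is a small enough constant.

*Region $\delta a<|x|\le\ell$.* We have $\Phi(x')\ge\bar\Phi(x')-8(\Delta^2/\ell)\mathbf 1\{|\Delta|>\ell\}$. Since $|\Delta|\le\delta^{-\beta}a|\zeta|$, the correction has mean at most $C_K\ell(a/\ell)^K$, which is at most $C\eta$ for large $K$. By (C1), Eqn (11) and $|\bar\Phi'(x)|\le3$,

$$\mathrm E_t\bar\Phi(x')-\bar\Phi(x)=\bar\Phi'(x)\mathrm E_t\Delta+a\Gamma+\frac{\mathrm E_t\Delta^2}{\ell}\ge ca\Psi(z)+\eta\ell^{-\alpha}\big(cy^{-2\beta}-Cy^{-\alpha}\big),$$

where $y=|x|/\ell\le1$. The last bracket is bounded below because $2\beta>\alpha$.

*Region $|x|>\ell$.* We have $|\Phi'|\le C$ and $\Phi''\ge-C/\ell$ everywhere. So the left side of Eqn (13) is at least $-C\eta\ell^{-\alpha}-C\eta^2\ell^{-1-2\beta}$, which is of order $-\eta\ell^{-\alpha}$. Also $a\Psi(z)\le a(a/\ell)^{1+2\beta}=\eta\ell^{-\alpha}$. This completes Eqn (13).

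Now multiply Eqn (13) by $a^{p-1}$, and write $a^{p-1}\ell=\eta^\epsilon$ with $\epsilon>0$. Uniformly in $x$, the function $a^{p-1}\Phi(x)$ is $O(\eta^\epsilon)$ and its derivative in $\eta$ is $O(\eta^{\epsilon-1})$. As $\eta_t$ is monotone, the boundary terms and the changes of $\eta_t$ contribute at most $C\eta_0^\epsilon\le C\ell_0$ in total. Summation gives Eqn (12).

Finally, integrating Eqn (9) with $d>p$ gives

$$\mathrm E\big[|\Delta_{t+m}|^d\wedge1;\ t+m<\tau\big]\le a_t^d+C_d\,a_t^p\,\mathrm E[\Psi(z_t);\ t<\tau].$$

Since $a_t^d\le\eta_t^2$, part a) follows.

### Step 4: A restoring process cannot stay near zero

We show that under (C4),

$$\mathrm E\sum_{t<\tau}a_t^p\Psi(z_t)+\mathrm E\sum_{m\le t<\tau}\eta_t^\kappa(\ell_t/|x_t|)^\alpha\le C. \tag{14}$$

Let $H(x)=2|x|+a-aQ(x/a)$. It lies between $|x|$ and $2|x|$ and is nondecreasing in $a$. We have

$$|x'|\le|x|+\mathrm{sgn}(x)\Delta+2|\Delta|\mathbf 1\{|\Delta|\ge|x|\}.$$

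Using (C4), $|Q'|\le1$ and the moments of $\zeta$, we obtain

$$\mathrm E_tH(x')-H(x)\le-c\eta|x|^{-\alpha}-a\Gamma+Ca|z|^{-\beta}\min(1,|z|^{-6}).$$

By Eqn (11), $a\Gamma/2$ dominates the last term for large $|z|$. So for a fixed $R$,

$$\mathrm E_tH(x')-H(x)\le-c\eta|x|^{-\alpha}-ca\Psi(z)+Ca|z|^{-\beta}\mathbf 1\{|z|\le R\}.$$

Multiply by $a^{p-1}$ and sum over $m\le t<\tau\wedge T$. The function $a^{p-1}H$ is nonnegative, starts below $2r$, and can only decrease when $a$ decreases. Thus

$$\mathrm E\sum\big[a_t^p\Psi(z_t)+\eta_t^\kappa(\ell_t/|x_t|)^\alpha\big]\le C+C\,\mathrm E\sum a_t^p|z_t|^{-\beta}\mathbf 1\{|z_t|\le R\}. \tag{15}$$

By Eqn (8), the terms on the right with $|z_t|\le\delta$ contribute at most $C\delta^{1-\beta}\,\mathrm E\sum_{t<\tau\wedge T}a_t^p\Psi(z_t)$. For small $\delta$ this is absorbed by the left side, apart from $m$ bounded terms.

If $\delta<|z_t|\le R$, then (C3) gives $|z'|\le a_t^p$ with probability at least $ca_t^p$. On that event, either $\tau=t+1$ or

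$$|\Delta_{t+1}|\ge\tfrac12\eta_t\,(a_t^{1+p})^{-\beta}|\zeta_{t+1}|=\tfrac12|\zeta_{t+1}|.$$

The latter exceeds $2r$ with probability at least $c$. Hence $\Pr_t(\tau\le t+2)\ge ca_t^p$, and

$$\mathrm E\sum_{t<\tau}a_t^p\mathbf 1\{\delta<|z_t|\le R\}\le C\sum_t\Pr(t<\tau\le t+2)\le2C.$$

Letting $T\to\infty$ in Eqn (15) proves Eqn (14).

### Step 5: Proof of parts b) and c)

Write $\gamma=1+\alpha$. Choose a smooth nondecreasing $\psi$ that vanishes on $[0,2]$ and equals $u^\gamma$ on $[3,\infty)$. Put $S(x)=\ell^\gamma\psi(|x|/\ell)$ and $\tilde S=S\wedge\rho^\gamma$, where $3\ell_0\le\rho\le r$.

- If $|x|>\rho$, then $\tilde S$ is at its maximum and cannot increase.
- If $\ell<|x|\le\rho$, use (C4) and $|S''|\le C\ell^{\alpha-1}$. The expected increase is at most $-c\eta\mathbf 1\{|x|\ge3\ell\}+C\eta(\ell/|x|)^{2\beta}$.
- If $|x|\le\ell$, then $\tilde S(x)=0$ and $\tilde S(x')\le C(|\Delta|\wedge\rho)^\gamma\mathbf 1\{|\Delta|>\ell\}$.

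In all cases,

$$\mathrm E_t\tilde S(x')-\tilde S(x)\le-c\eta\mathbf 1\{|x|\le\rho\}+C\eta(\ell/|x|)^\alpha+C\,\mathrm E_t\big[(|\Delta|\wedge\rho)^\gamma;|\Delta|>\ell\big]. \tag{16}$$

By Eqn (9), the mean of the last term on $\{t<\tau\}$, for $t\ge m$, is at most

$$CI_t\,a_{t-m}^p\,\mathrm E[\Psi(z_{t-m});\ t-m<\tau],\qquad I_t=\ell_t^{\gamma-p}+\int_{\ell_t}^\rho y^{\gamma-p-1}dy.$$

Multiply Eqn (16) by the nonincreasing weights $\omega_t=\eta_t^{(\kappa-1)_+}$ and sum from $m$. Since $|\partial_\ell S|\le C\ell^{\gamma-1}$, the changes of $\ell_t$ cost at most $C\ell_0^\gamma$. Eqn (14) now gives

$$\mathrm E\sum_{t<\tau}\eta_t^{\kappa\vee1}\mathbf 1\{|x_t|\le\rho\}\le m\eta_0+C\Big(\rho^\gamma+\eta_0^{(1-\kappa)_+}+\sup_t\omega_tI_t\Big). \tag{17}$$

To bound the supremum, use $\eta^{\kappa-1}=(a/\ell)^{p-1}\ell^{p-\gamma}$.

- If $\gamma>p$, then $I_t\le C\rho^{\gamma-p}$.
- If $\gamma<p$, then $\kappa>1$ and $\omega_tI_t\le C(a_t/\ell_t)^{p-1}\le C$.
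- If $\gamma=p$ and $\alpha<\beta$, then $\omega_t$ is a positive power of $\eta_t$, and $I_t\le C(1+\log(1/\eta_t))$.

The remaining case is the excluded one. Taking $\rho=r$ proves b). If $\kappa<1$, the same identity forces $\gamma>p$, and Eqn (17) gives c). ∎

## Appendix D. Proof of Lemma 3

Let $\Delta_{j,t}$ be the update of coordinate $j$. For an integer $M$, let $\mathcal K_{j,M}=\{|\theta|\le M,\ |\theta_j|\ge1/M\}$, omitting the second condition for biases. On this set $\partial_jF$ is continuous, and the $j$-th stochastic gradient has bounded moments. For pooled BP this uses $|ss'|/\sqrt{v_k}\le|s'|$. Clipping an update $\Delta$ changes its mean by at most $\mathrm E_t|\Delta|^3/\eta_t=O(\eta_t^2)$. By martingale convergence, the series

$$\sum_t\mathbf 1\{\theta_t\in\mathcal K_{j,M}\}\big(\Delta_{j,t}+\eta_t\partial_jF(\theta_t)\big) \tag{18}$$

converges a.s. for all $j$ and $M$.

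Work on the event in the lemma. Interpolate the iterates linearly, giving step $t$ duration $\eta_t$, and call the path $\Theta$. A coordinate that moves by $4\varepsilon$ must cross an interval of length $\varepsilon$ outside $(-\varepsilon,\varepsilon)$. By Eqn (18) and the vanishing increments, at late times this takes a duration of at least $c(\varepsilon)>0$.

Thus the shifts $\Theta(T+\cdot)$, as $T\to\infty$, have locally uniform subsequential limits. Every limit path $\vartheta$ is continuous and satisfies $\dot\vartheta_j=-\partial_jF(\vartheta)$ whenever $j$ is active.

Partition the time axis by the zero pattern of $\vartheta$. There are finitely many classes, and each has only countably many points that are isolated from the right. At any other time $T$, there are times $T_i\downarrow T$ with the same zero pattern. On that pattern $F$ is smooth, and the active coordinates are $C^1$ near $T$. Therefore

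$$\liminf_{h\downarrow0}\frac{F(\vartheta(T+h))-F(\vartheta(T))}{h}\le-\sum_{j\text{ active}}\partial_jF(\vartheta(T))^2 .$$

A continuous function whose lower right derivative is nonpositive outside a countable set is nonincreasing [19]. If $\vartheta(0)$ is not stationary, the right side is at most $-c<0$ near time $0$. Hence

$$F(\vartheta(h))\le F(\vartheta(0))-ch\qquad\text{for small }h. \tag{19}$$

By Sard's theorem on each zero pattern, the stationary values of $F$ have measure zero. Suppose $F(\theta_t)$ does not converge. Choose $y_1<y_2$ strictly between its lower and upper limits, with $y_1$ not a stationary value. There are arbitrarily late intervals on which $F(\Theta)$ starts at $y_1$, stays at least $y_1$, and ends at $y_2$. Their lengths are bounded below by equicontinuity. A limit path taken at their left endpoints contradicts Eqn (19).

So $F(\theta_t)$ converges, and $F$ is constant along every limit path. Each limit point starts such a path, so it is stationary by Eqn (19). ∎

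## Appendix E. Proofs of Theorems 1–4

### A local Lyapunov inequality

Near a regular sparse minimizer write $\theta-\theta^*=(\bar\theta,x)$, where $x$ collects the pinned weights. Choose even integers $d\ge4$ and $d'$ with $d>p$ and $d'(2-\gamma)\ge d$. Put

$$V(\theta)=|\bar\theta|^{d'}+\sum_j(x_j^d\wedge1).$$

The smoothness of $G$ in Appendix A and the positive definite Hessian give

$$\langle\bar\theta,\nabla_{\bar\theta}F\rangle\ge c|\bar\theta|^2-C|\bar\theta||x|^{2-\gamma}.$$

The active stochastic gradients have bounded moments. By Taylor's formula and Young's inequality, the expected change of $|\bar\theta|^{d'}$ is at most $-c\eta|\bar\theta|^{d'}+C\eta|x|^d+C\eta^2$.

For $|x_j|\le1$ and any $\Delta$,

$$(x_j+\Delta)^d\wedge1\le x_j^d+dx_j^{d-1}\Delta+Cx_j^2\Delta^2+C(\Delta^d\wedge1).$$

For $|\Delta|\le1$ this is Taylor's formula. For $|\Delta|>1$ the right side is at least $1$ when $C$ is large. By Lemma 2, the linear term has mean at most $-c\eta|x_j|^{d-\gamma}$, and the quadratic term has mean at most $C\eta^2$.

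On a small ball $U$ around $\theta^*$, the negative terms dominate $C\eta|x|^d$. Thus, before the exit time $\tau$,

$$\mathrm E_tV(\theta_{t+1})\le(1-c\eta_t)V(\theta_t)+C\eta_t^2+C\sum_j\mathrm E_t(\Delta_{j,t}^d\wedge1). \tag{20}$$

For a fixed initial point, the first $m$ updates tend to zero in probability as $\eta_0\to0$. Summing Eqn (20) and applying Theorem 5a) gives

$$\Pr(\tau\le T)\,\inf_{U^c}V\le V(\theta_0)+C\sum_{t<T}\eta_t^{\kappa\wedge2}+o(1), \tag{21}$$

where $o(1)\to0$ as $\eta_0\to0$, uniformly in $T$.

### Proof of Theorems 1 and 3

a) The hypotheses give $\sum\eta_t^{\kappa\vee1}=\infty$. By Lemma 2b) and Theorem 5b), each point with a pinned weight has an open neighborhood that the iterates leave a.s., from any starting point and any late starting time. Countably many of these neighborhoods cover all such points. Convergence would require staying in one of them forever from some time on, which has probability zero.

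b) Apply Eqn (21) to a late tail of the schedule, with $T=\infty$. For $\theta_0$ near $\theta^*$ it gives $\Pr(\tau<\infty)\le\varepsilon$. By Theorem 5a), the error terms of Eqn (20) are a.s. summable before $\tau$. The almost-supermartingale theorem [20] then shows that, on $\{\tau=\infty\}$, $V(\theta_t)$ converges and $\sum\eta_tV(\theta_t)<\infty$. Since $\sum\eta_t=\infty$, the limit is zero, so $\theta_t\to\theta^*$.

c) The connected points form an open set. Exhaust it by countably many compact sets. On the stated event, the iterates stay in one of them from some time on. Lemma 2a) and Theorem 5a) then show that the updates of weights into hidden nodes tend to zero a.s. On such a set the output weights are bounded away from zero. So their updates, and those of the biases, have second moments $O(\eta_t^2)$ and also tend to zero a.s. Lemma 3 concludes the proof.

For pooled BP the same argument applies with $\alpha=\beta=\gamma-1$. The case excluded from Theorem 5b) is $\gamma=(1+\sqrt5)/2$. ∎

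### Proof of Theorem 2

Theorem 5b) gives $\mathrm E\tau\le C\eta^{-(\kappa\vee1)}$. Since $\kappa<2$, Eqn (21) with $T=\lfloor c\eta^{-\kappa}\rfloor$ gives $\Pr(\tau\le T)\le1/2$ when $c$, $V(\theta_0)$ and $\eta$ are small. So $\mathrm E\tau\ge c'\eta^{-\kappa}$.

The stochastic gradient has bounded first moment on a small ball around $\theta_0$. By Markov's inequality, leaving that ball takes at least $c/\eta$ steps with probability at least $1/2$. This gives $\mathrm E\tau\ge c'/\eta$. Finally, Eqn (6) is Theorem 5c), as $1+\alpha-p=\gamma-2/\gamma$. ∎

### Proof of Theorem 4

Clipped updates tend to zero, so the global claim is Lemma 3.

For attraction, repeat the derivation of Eqn (20) with $d=4$. The jump term is now at most $\eta^2$, so neither Theorem 5 nor the condition $d>p$ is needed. Clipping changes the mean update of $x_j\ne0$ by at most $C\eta^2|x_j|^{-3\gamma/2}$. After multiplication by $4|x_j|^3$ this is $O(\eta^2)$. If $x_j=0$, its next value has fourth power at most $\eta^2$. The bias in the active coordinates is also $O(\eta^2)$. Hence

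$$\mathrm E_tV(\theta_{t+1})\le(1-c\eta_t)V(\theta_t)+C\eta_t^2$$

before $\tau$, and the proof of Theorem 1b) applies to every admissible schedule. ∎
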